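# Relative error bounds for clustered low rank approximation of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustered low rank approximation of a partitioned matrix has the form $USV^{\mathsf T}$, where $U$ and $V$ are block diagonal. Savas and Dhillon bounded the one-sided error of a stochastic algorithm for this format by sums over all blocks. We bound the full error relative to the best clustered approximation for the given partition, with factors independent of the number of clusters. Let $k$ be the target rank per cluster and $p$ the oversampling. (1) In the spectral norm, a stochastic algorithm comes within a factor $(1+\varepsilon)(1+k/(p+1))$ of the optimal squared error with high probability, up to an additive term that can be removed for integer matrices. For fixed rank and accuracy it finds $U$ and $V$ in nearly linear time. (2) With no oversampling, a deterministic algorithm comes within a factor $140$ of the optimal spectral error. It takes polynomial time in real arithmetic, with a logarithmic dependence on the ratio of the norm to the optimal error. A factor $1.09$ is NP-hard. (3) In the Frobenius norm, for $p\ge2$, a two-pass algorithm has expected squared error within a factor $1+k/(p-1)$ of the optimum.

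Keywords: Clustered low rank approximation; relative error; spectral norm; stochastic algorithms; matrix discrepancy.

## 1 Introduction

The adjacency matrix of a large graph is rarely close to a matrix of small rank. Savas and Dhillon [19] therefore proposed to cluster the vertices, give each cluster its own basis, and couple the bases through a small core matrix. With $c$ clusters, the bases of a rank-$ck$ approximation then need only the memory of a rank-$k$ approximation.

Their main theorem [19, Thms. 3.1–3.3] bounds the error when each basis is obtained by sketching a diagonal block. It has three limitations. It concerns projection on one side only. It charges every off-diagonal block in full, even when the format could represent that block exactly. Finally, its spectral norm bound is a sum of $c^2$ terms.

We ask instead for an error close to that of the best matrix in the format. The strongest result of this kind that we know is due to Amsel et al. [2], who treat a closely related format. They show that truncated singular value decompositions (SVDs) of the block rows and block columns lose a factor of at most $2$ in the squared Frobenius norm. In the spectral norm the same bases can lose a factor of order $\sqrt c$, even with oversampling (Section 4.1).

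This paper makes three contributions. The first and main one is a stochastic algorithm that is nearly optimal in the spectral norm. For an unweighted graph it attains, with high probability, $1+\varepsilon$ times the optimal rank-$k$ error using $O(k/\varepsilon)$ basis vectors per cluster. For fixed $k$ and $\varepsilon$, the bases cost nearly linear time. The second is a constant factor in the spectral norm with exactly the prescribed ranks. This is best possible up to the value of the constant unless P = NP. The third is a short companion result that lowers the Frobenius factor from $2$ to $1+\varepsilon$ by oversampling one side only. None of the results assumes that the clustering is good.

Section 2 fixes notation and quotes the tools we need. Section 3 contains the algorithms, their analysis and a discussion of related work. Section 4 gives a separating example and the hardness result, and Section 5 lists open questions.

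## 2 Preliminaries: clustered approximations and tools

**2.1 Clustered approximations.** Let $A\ne0$ be a real $m\times m$ matrix, $m\ge 2$, partitioned into blocks $A_{ij}$ of size $m_i\times m_j$ for $i,j=1,\dots,c$. We write $A_i=[A_{i1}\ \cdots\ A_{ic}]$ for a block row and $\|\cdot\|$ for the spectral norm. For a block diagonal matrix $Z$, the $i$th diagonal block is $Z_i$. A projector is always orthogonal. Running times count operations in exact real arithmetic, with symmetric eigendecompositions available at cubic cost.

Fix target ranks $1\le k_i\le m_i$ and put $k=\max_i k_i$. Let $\mathcal C$ be the set of matrices $USV^{\mathsf T}$ with
$$U=\operatorname{diag}(U_1,\dots,U_c),\qquad V=\operatorname{diag}(V_1,\dots,V_c),$$
where $U_i,V_i$ are orthonormal $m_i\times k_i$ matrices and $S$ is arbitrary. Equivalently, the $i$th block row and the $i$th block column have rank at most $k_i$ for every $i$. The set is closed, so we may define
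$$\mathrm{opt}_2=\min_{B\in\mathcal C}\|A-B\|,\qquad \mathrm{opt}_F=\min_{B\in\mathcal C}\|A-B\|_F .$$
Our algorithms may use up to $r_i=k_i+p_i\le m_i$ columns in cluster $i$, and $r=\max_i r_i$. The optima always refer to the ranks $k_i$.

We also need the one-sided optimum
$$\lambda(A)=\min_{P}\|(I-P)A\|^2, \tag{2.1}$$
taken over block diagonal projectors with $\operatorname{rank}P_i=k_i$. We fix a minimizer $P^*$.

**2.2 The bounds of Savas and Dhillon.** Let $\Sigma_2^{(i)}$ hold the singular values of $A_{ii}$ after the first $k_i$. Let $P_i$ project on the range of $A_{ii}\Omega_i$, where $\Omega_i$ is an $m_i\times r_i$ standard Gaussian matrix and $p_i\ge2$. Theorem 3.3 of [19] gives
$$\mathbb E\|(I-P)A\|\le\sum_{i\ne j}\|A_{ij}\|+\sum_i\Big[\Big(1+\sqrt{\tfrac{k_i}{p_i-1}}\Big)\|\Sigma_2^{(i)}\|+\frac{e\sqrt{r_i}}{p_i}\|\Sigma_2^{(i)}\|_F\Big], \tag{2.2}$$
$$\mathbb E\|(I-P)A\|_F\le\Big(\sum_i\Big(1+\frac{k_i}{p_i-1}\Big)\|\Sigma_2^{(i)}\|_F^2+\sum_{i\ne j}\|A_{ij}\|_F^2\Big)^{1/2}. \tag{2.3}$$
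The denominator in (2.3) is printed as $p_i+1$ in [19]. We use the value in the underlying result [11, Thm. 10.5].

**2.3 Tools.** The first tool is a consequence of projection-cost preservation.

THEOREM 2.1. ([6]; [17, Cor. 7 and Claim 1]) *There is an absolute constant $C_0$ with the following property. Let $B$ be a fixed matrix, let $\gamma,\delta\in(0,1)$, and let $\Omega$ be standard Gaussian with at least $C_0\gamma^{-2}(k+\ln(1/\delta))$ columns. Let $\Pi$ project on $k$ leading left singular vectors of $B\Omega$. Then with probability at least $1-\delta$,*
$$\|(I-\Pi)B\|_F^2\le(1+\gamma)\min_{\operatorname{rank}X\le k}\|B-X\|_F^2 .$$

The second is the Lieb–Thirring inequality [3, Sec. IX.2]. For $M,K\succeq0$ and an integer $s\ge1$,
$$\operatorname{tr}(M^{1/2}KM^{1/2})^s\le\operatorname{tr}(M^sK^s). \tag{2.4}$$

The third, used only in Section 3.3, is a recent algorithmic form of the theorem of Marcus, Spielman and Srivastava [16].

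THEOREM 2.2. (Ezeunala and Jiang [9, Thm. 1.1]) *Given rational Hermitian matrices $H_1,\dots,H_N$ of rank at most one, a deterministic polynomial time algorithm finds signs $\xi_a\in\{\pm1\}$ with $\|\sum_a\xi_aH_a\|\le13\|\sum_aH_a^2\|^{1/2}$.*

Suppose that real vectors $y_a$ satisfy $\|y_a\|^2\le\beta$ and $\|\sum_a y_ay_a^{\mathsf T}\|\le\Lambda$. We can then find signs with
$$\Big\|\sum_a\xi_ay_ay_a^{\mathsf T}\Big\|\le14\sqrt{\beta\Lambda}. \tag{2.5}$$
To do so, scale the longest vector to unit length, round the entries to logarithmically many bits, and apply Theorem 2.2. The change from $13$ to $14$ absorbs the rounding.

## 3 Contributions

**3.1 The core matrix.** In the spectral norm the left and right bases can be chosen separately. This follows from Parrott's theorem [18], in the explicit form of Davis, Kahan and Weinberger [7]. We include the short proof.

LEMMA 3.1. *Let $U,V$ be orthonormal. Put $P=UU^{\mathsf T}$, $Q=VV^{\mathsf T}$, $D=(I-P)A(I-Q)$ and*
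$$\nu=\max\{\|(I-P)A\|,\ \|A(I-Q)\|\}.$$
*Every core $S$ has $\|A-USV^{\mathsf T}\|\ge\nu$. For any $\mu>\nu$, the core*
$$S_\mu=U^{\mathsf T}AV+U^{\mathsf T}A(\mu^2I-D^{\mathsf T}D)^{-1}D^{\mathsf T}AV \tag{3.1}$$
*has error at most $\mu$. The core $U^{\mathsf T}AV$ has error at most $\sqrt2\,\nu$. In particular, $\mathrm{opt}_2^2=\max\{\lambda(A),\lambda(A^{\mathsf T})\}$.*

*Proof.* The lower bound follows on multiplying the error by $I-P$ or by $I-Q$. The bound $\sqrt2\,\nu$ follows from $A-PAQ=(I-P)A+PA(I-Q)$, since the two terms have orthogonal ranges.

Complete $U$ and $V$ to orthogonal matrices. In these coordinates,
$$A-US_\mu V^{\mathsf T}=\begin{bmatrix}K&B\\ C&D_0\end{bmatrix},\qquad K=-B(\mu^2I-D_0^{\mathsf T}D_0)^{-1}D_0^{\mathsf T}C .$$
This matrix has norm at most $\mu$ exactly when
$$\begin{bmatrix}\mu I&0&B&K\\0&\mu I&D_0&C\\B^{\mathsf T}&D_0^{\mathsf T}&\mu I&0\\K^{\mathsf T}&C^{\mathsf T}&0&\mu I\end{bmatrix}\succeq0 .$$
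Because $\mu>\nu$, the leading and trailing $3\times3$ block submatrices are positive definite. Hence the Schur complement of the middle $2\times2$ block has positive definite diagonal blocks. Its off-diagonal block is $K+B(\mu^2I-D_0^{\mathsf T}D_0)^{-1}D_0^{\mathsf T}C=0$, which proves the bound $\mu$. The formula for $\mathrm{opt}_2$ follows by letting $\mu$ decrease to $\nu$ and minimizing over $U$ and $V$. ∎

**3.2 A stochastic algorithm for the spectral norm.** It remains to solve (2.1). The clusters interact here, because small residuals in different block rows can point in the same direction and add up.

We maintain a block diagonal matrix $0\prec Z\preceq I$ as a fractional version of $I-P$. A power iteration with $A^{\mathsf T}ZA$ finds the directions in which the residual of the whole matrix is large. Each cluster then reduces $Z$ on the $k_i$ directions that contribute most to them. Before each such step we move $Z$ towards the identity, by at most a bounded factor. This releases directions that are no longer needed and keeps the average trace of $I-Z_i$ close to $k_i$.

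Given $\varepsilon,\delta,\zeta\in(0,1)$, set
$$\gamma=\frac{\varepsilon}{20k},\qquad q=\Big\lceil\frac{\ln m}{\gamma}\Big\rceil,\qquad s=2q+1,\qquad \eta=\frac{\gamma^2}{s},$$
$$T_0=\Big\lceil\frac2\eta\ln\frac2\zeta\Big\rceil,\qquad T=\Big\lceil\frac{T_0}{\gamma}\Big\rceil,\qquad \ell=\Big\lceil \frac{C_0}{\gamma^2}\Big(k+\ln\frac{2cT}{\delta}\Big)\Big\rceil .$$

---

**Algorithm 1** Reweighted clustered range finder.

**Input:** A partitioned matrix $A$, ranks $k_i$, oversampling parameters $p_i\ge0$, and $\varepsilon,\delta,\zeta$.

**Output:** Orthonormal $m_i\times r_i$ matrices $U_i$.

1. Set $Z^{(0)}=I$. For $t=0,\dots,T-1$, carry out steps 2–5 with $Z=Z^{(t)}$.
2. Draw a new $m\times\ell$ standard Gaussian matrix $\Omega$ and compute $Y=A(A^{\mathsf T}ZA)^q\Omega$.
3. Set $H=Z(\gamma I+(1-\gamma)Z)^{-1}$.
4. For each $i$, let $\Pi_i$ project on $k_i$ leading left singular vectors of $H_i^{1/2}Y_i$, where $Y_i$ is the $i$th block row of $Y$. Put $\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_c)$.
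5. Set $Z^{(t+1)}=(1-\eta)Z+\eta H^{1/2}(I-\Pi)H^{1/2}$.
6. Let $\bar Z$ be the mean of $Z^{(t)}$ over $T_0\le t<T$. Let $U_i$ consist of eigenvectors of $\bar Z_i$ for its $r_i$ smallest eigenvalues.

---

THEOREM 3.2. (RELATIVE SPECTRAL ERROR BOUND) *Obtain $U$ and $V$ by applying Algorithm 1 to $A$ and to $A^{\mathsf T}$. Let $S=S_\mu$ with $\nu^2<\mu^2\le(1+\varepsilon/5)\nu^2$, or $S=U^{\mathsf T}AV$ if $\nu=0$. With probability at least $1-\delta$,*
$$\|A-USV^{\mathsf T}\|^2\le(1+\varepsilon)\,\rho\,\big(\mathrm{opt}_2^2+\zeta\|A\|^2\big),\qquad \rho=\max_i\Big(1+\frac{k_i}{p_i+1}\Big).$$
*With the core $U^{\mathsf T}AV$, twice this bound holds. The bases are computed in*
$$(\operatorname{nnz}(A)+m)\cdot\operatorname{poly}\big(r,\ 1/\varepsilon,\ \log(m/(\delta\zeta))\big)$$
*operations, where $\operatorname{nnz}(A)$ is the number of nonzero entries.*

We first record some elementary facts about one step. Write $Z'=Z^{(t+1)}$ and $N=H^{1/2}(I-\Pi)H^{1/2}$. If $0\prec Z\preceq I$, then
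$$H^{-1}=\gamma Z^{-1}+(1-\gamma)I,\qquad Z\preceq H\preceq I,\qquad 0\preceq N\preceq H\preceq Z/\gamma. \tag{3.2}$$
Consequently
$$(1-\eta)Z\preceq Z'\preceq(1+\eta/\gamma)Z,\qquad Z'\preceq I. \tag{3.3}$$
By induction, $0\prec Z^{(t)}\preceq I$ for all $t$. The next two lemmas control the trace and the residual.

LEMMA 3.3. *For every outcome of the random choices, $\operatorname{tr}(I-\bar Z_i)\le k_i+\varepsilon/4$.*

*Proof.* We work in cluster $i$ and omit its index on matrices. The function $f(z)=\gamma\ln z+(1-\gamma)(z-1)$ is concave, with $f\le f(1)=0$ on $(0,1]$. Let $G=f'(Z')=\gamma Z'^{-1}+(1-\gamma)I$. By (3.2) and (3.3),
$$\frac{H^{-1}}{1+\eta/\gamma}\preceq G\preceq\frac{H^{-1}}{1-\eta}.$$
We have $Z'-Z=\eta(H-Z)-\eta H^{1/2}\Pi H^{1/2}$, where both $H-Z$ and $H^{1/2}\Pi H^{1/2}$ are positive semidefinite. Also $H^{-1}(H-Z)=(1-\gamma)(I-Z)$. Concavity of $\operatorname{tr}f$ therefore gives
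$$\operatorname{tr}f(Z')-\operatorname{tr}f(Z)\ \ge\ \operatorname{tr}G(Z'-Z)\ \ge\ \eta\,\frac{1-\gamma}{1+\eta/\gamma}\operatorname{tr}(I-Z)-\frac{\eta k_i}{1-\eta}.$$
Sum over $0\le t<T$. The left side telescopes to $\operatorname{tr}f(Z^{(T)})\le0$. Since $\eta\le\gamma^2$, we obtain
$$\sum_{t<T}\operatorname{tr}(I-Z^{(t)})\le Tk_i\,\frac{1+\gamma}{(1-\gamma)^2}.$$
The terms are nonnegative and $T-T_0\ge(1-\gamma)T$. Hence
$$\operatorname{tr}(I-\bar Z)\le k_i\frac{1+\gamma}{(1-\gamma)^3}\le k_i(1+5\gamma)\le k_i+\varepsilon/4,$$
where the middle inequality uses $\gamma\le1/20$. ∎

LEMMA 3.4. *With probability at least $1-\delta/2$, $\ \|A^{\mathsf T}\bar ZA\|\le e^{4\gamma}\lambda(A)+\zeta\|A\|^2$.*

*Proof.* Write $\lambda=\lambda(A)$. In step $t$, put $M=A^{\mathsf T}ZA$, $M'=A^{\mathsf T}Z'A$, $L=A^{\mathsf T}NA$ and $\phi_t=(\operatorname{tr}M^s)^{1/s}>0$.

Given the earlier steps, $B_i=H_i^{1/2}A_iM^q$ is fixed and $H_i^{1/2}Y_i=B_i\Omega$. By a union bound, the conclusion of Theorem 2.1 holds for all $cT$ matrices $B_i$ with probability at least $1-\delta/2$. Assume this event. The matrix $H_i^{1/2}P_i^*A_iM^q$ has rank at most $k_i$, and $H\preceq I$. Thus
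$$\begin{aligned}\operatorname{tr}(M^{s-1}L)=\sum_i\|(I-\Pi_i)B_i\|_F^2&\le(1+\gamma)\,\|H^{1/2}(I-P^*)AM^q\|_F^2\\&\le(1+\gamma)\,\lambda\operatorname{tr}M^{s-1}\le e^{2\gamma}\lambda\,\phi_t^{s-1}.\end{aligned}\tag{3.4}$$
The last step uses Hölder's inequality and $m^{1/s}\le e^\gamma$.

By (3.2), $0\preceq L\preceq M/\gamma$. Hence $L=M^{1/2}EM^{1/2}$ for some $0\preceq E\preceq I/\gamma$, and
$$M'=M^{1/2}\big((1-\eta)I+\eta E\big)M^{1/2}.$$
For $0\le x\le1/\gamma$, the mean value theorem and $s\eta/\gamma=\gamma$ give
$$(1-\eta+\eta x)^s\le(1-\eta)^s+s\eta e^{\gamma}x.$$
Apply this to the eigenvalues of $E$. Using (2.4), the identity $\operatorname{tr}(M^sE)=\operatorname{tr}(M^{s-1}L)$ and (3.4), we get
$$\phi_{t+1}^s\le(1-\eta)^s\phi_t^s+s\eta e^{3\gamma}\lambda\,\phi_t^{s-1}.$$
Now $(1-\eta)^s\le e^{-\gamma^2}\le1-s\eta(1-\gamma^2/2)$. So the right side is at most $\phi_t^s(1+sx)$, where
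$$x=-\eta(1-\gamma^2/2)+\eta e^{3\gamma}\lambda/\phi_t\ge-1.$$
Bernoulli's inequality $1+sx\le(1+x)^s$ yields the linear recursion
$$\phi_{t+1}\le\big(1-\eta(1-\gamma^2/2)\big)\phi_t+\eta e^{3\gamma}\lambda .$$
Since $\phi_0\le2\|A\|^2$ and $(1-\gamma^2/2)^{-1}\le e^\gamma$, it follows that
$$\|A^{\mathsf T}Z^{(t)}A\|\le\phi_t\le e^{4\gamma}\lambda+2e^{-\eta t/2}\|A\|^2 .$$
For $t\ge T_0$ the last term is at most $\zeta\|A\|^2$. Averaging completes the proof. ∎

*Proof of Theorem 3.2.* Let $P=UU^{\mathsf T}$. By Lemma 3.3, every eigenvalue of $I-\bar Z_i$ after the $r_i$ largest is at most $(k_i+\varepsilon/4)/(r_i+1)$. Therefore
$$\bar Z_i\succeq\frac{p_i+1-\varepsilon/4}{r_i+1}(I-P_i)\succeq\frac{1-\varepsilon/4}{\rho}(I-P_i).$$
Lemma 3.4 and the inequality $e^{\varepsilon/5}/(1-\varepsilon/4)\le1+2\varepsilon/3$ now give
$$\|(I-P)A\|^2\le(1+2\varepsilon/3)\,\rho\,\big(\lambda(A)+\zeta\|A\|^2\big).$$
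The same argument applies to $A^{\mathsf T}$. The error bounds follow from Lemma 3.1 and $(1+2\varepsilon/3)(1+\varepsilon/5)\le1+\varepsilon$.

For the cost, note that $I-H$ and $I-Z$ have the same range, and that
$$I-Z'=(1-\eta)(I-Z)+\eta(I-H)+\eta H^{1/2}\Pi H^{1/2}.$$
The ranges of the matrices $I-Z_i^{(t)}$ are thus nested and have dimension at most $tk_i$. We store these matrices by their thin spectral decompositions. One step then costs $O\big(q\ell(\operatorname{nnz}(A)+mkT)+m(\ell+kT)^2\big)$ operations, and step 6 costs $O(mT(r+kT)^2)$. The parameters $q$, $\ell$ and $T$ are polynomial in the stated quantities. ∎

For integer matrices the additive term can be removed.

COROLLARY 3.5. *Let $A$ have integer entries. With probability at least $1-\delta$ one obtains bases with at most $r_i$ columns per cluster, and a core, such that*
$$\|A-USV^{\mathsf T}\|^2\le(1+\varepsilon)^2\rho\,\mathrm{opt}_2^2 .$$
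*The bases cost $(\operatorname{nnz}(A)+m)\operatorname{poly}(r,1/\varepsilon,\log(m\|A\|_F/\delta))$ operations.*

*Proof.* Multiply $A$ and $A^{\mathsf T}$ by a Gaussian matrix with $k+1$ columns. Almost surely this reveals whether $A\in\mathcal C$, and if so it provides exact bases. Otherwise some block row or block column has rank greater than its $k_i$, and so has a nonzero integer minor of order $k_i+1$. The product of its $k_i+1$ largest singular values is then at least $1$. Hence $\mathrm{opt}_2\ge\|A\|^{-k}$. Apply Theorem 3.2 with $\zeta=\varepsilon\|A\|_F^{-2k-2}$. ∎

**3.3 Approximation without oversampling.** For $p_i=0$, the factor $\rho$ in Theorem 3.2 is $k+1$. A slower algorithm removes this dependence on $k$.

THEOREM 3.6. (PRESCRIBED RANKS) *A deterministic algorithm computes $B\in\mathcal C$ with*
$$\|A-B\|\le140\,\mathrm{opt}_2 .$$
*If $\mathrm{opt}_2>0$, its running time is polynomial in $m$ and $\log(2\|A\|/\mathrm{opt}_2)$. If $\mathrm{opt}_2=0$, it is polynomial in $m$.*

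Put $d_i=m_i-k_i$. We must select $d_i$ orthonormal directions to discard in cluster $i$. A fractional solution may spread small weights over directions $u$ for which $\|A^{\mathsf T}u\|$ is very large, and none of these can be discarded. The next lemma finds a fractional solution that avoids this obstruction.

LEMMA 3.7. *Given $\tau>0$, an algorithm with running time polynomial in $m$ and $\log(2+\|A\|^2/\tau)$ either correctly reports that $\tau<\lambda(A)$, or returns:*

- *a block diagonal projector $F$;*
- *orthonormal vectors $u_a$, each supported in one cluster, with $Fu_a=0$ and $\|A^{\mathsf T}u_a\|^2\le2\tau$;*
- *weights $w_a\in[0,1]$ such that*

$$\operatorname{rank}F_i+\sum_{a\text{ in cluster }i}w_a\ge d_i\quad\text{for all }i,\qquad A^{\mathsf T}\Big(F+\sum_aw_au_au_a^{\mathsf T}\Big)A\preceq4\tau I .$$

*Proof.* We describe three tests for a symmetric block diagonal matrix $Z$. The first is $Z\succ0$. The second is $A^{\mathsf T}ZA\preceq2\tau I$.

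For the third, let $F_i$ be the spectral projector of $Z_i$ for the eigenvalues above $1/2$. Let $b_i$ be its rank and $\mathcal S_i$ its kernel. Consider a cluster with $b_i<d_i$. Let $\hat Z$ and $K$ be the compressions to $\mathcal S_i$ of $Z_i$ and of $I-A_iA_i^{\mathsf T}/(2\tau)$. Put $J=\hat Z^{1/2}K\hat Z^{1/2}$, and let $J_+$ be its positive part. The third test asks that in each such cluster
$$\operatorname{tr}J_+\ge(d_i-b_i)/2. \tag{3.5}$$

*A matrix passing all tests gives the output.* In a cluster with $b_i\ge d_i$ we choose no vectors. Otherwise, let $E$ project on the range of $J_+$ and put $X=\hat Z^{1/2}E\hat Z^{1/2}$. Then $0\preceq X\preceq\hat Z\preceq I/2$ and $\operatorname{tr}(XK)=\operatorname{tr}J_+$.

Diagonalize $X=\sum_az_au_au_a^{\mathsf T}$ within $\mathcal S_i$. Keep the vectors with $u_a^{\mathsf T}Ku_a\ge0$, that is, with $\|A_i^{\mathsf T}u_a\|^2\le2\tau$. Give them the weights $w_a=2z_a$. Since $K\preceq I$, the kept weights sum to at least $2\operatorname{tr}(XK)\ge d_i-b_i$. Finally $F+\sum_a w_au_au_a^{\mathsf T}\preceq2Z$, so the second test gives the bound $4\tau$.

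*A failed test gives a separating hyperplane.* Assume $\tau\ge\lambda(A)$. Put $N^*=I-P^*$ and $\theta=\min\{1,\tau/\|A\|^2\}$, and consider
$$\mathcal K=\{W\text{ symmetric block diagonal}:\ N^*\preceq W\preceq N^*+\theta I\}.$$
Every $W\in\mathcal K$ satisfies $W\succeq0$ and $A^{\mathsf T}WA\preceq2\tau I$. If one of the first two tests fails, an eigenvector therefore gives a half-space that contains $\mathcal K$ and has $Z$ on its boundary.

Suppose that (3.5) fails in cluster $i$. Let $\Theta=\hat Z^{-1/2}J_+\hat Z^{-1/2}$ on $\mathcal S_i$, extended by zero. Then $\Theta\succeq0$, and $\Theta\succeq K$ on $\mathcal S_i$. Moreover
$$\operatorname{tr}(\Theta Z_i)=\operatorname{tr}J_+<(d_i-b_i)/2 .$$
On the other hand, $\operatorname{range}(N_i^*)\cap\mathcal S_i$ has dimension at least $d_i-b_i$. Each unit vector $x$ in this subspace satisfies $\|A_i^{\mathsf T}x\|^2\le\lambda(A)\le\tau$, and so $x^{\mathsf T}\Theta x\ge x^{\mathsf T}Kx\ge1/2$. For every $W\in\mathcal K$ it follows that
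$$\operatorname{tr}(\Theta W_i)\ge\operatorname{tr}(\Theta N_i^*)\ge(d_i-b_i)/2 .$$
Thus $\Theta$ separates $Z$ from $\mathcal K$.

The set $\mathcal K$ lies in a space of dimension at most $m^2$. It contains a Frobenius ball of radius $\theta/2$ and lies in the ball of radius $2\sqrt m$ about the origin. Run the ellipsoid method [10] with these cuts. By the usual volume argument, one of the first $O(m^4\log(2m/\theta))$ centers passes all tests. If none does, or if a cut has zero normal, then $\tau<\lambda(A)$. ∎

We round the weights one binary digit at a time, as in [14], pairing indices inside each cluster.

LEMMA 3.8. *Let $X\succeq0$. Suppose that at most $m$ vectors $v_a\in\mathbb R^m$, with $\|v_a\|^2\le\beta$ and weights $w_a\in[0,1]$, are divided into groups. Put $\Lambda=\|X+\sum_aw_av_av_a^{\mathsf T}\|$. In polynomial time one can find a set $R$ that contains at least $\lfloor\sum_{a\in g}w_a\rfloor$ members of each group $g$ and satisfies*
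$$\Big\|X+\sum_{a\in R}v_av_a^{\mathsf T}\Big\|^{1/2}\le\sqrt{\Lambda+\beta}+68\sqrt\beta .$$

*Proof.* Round the weights up to multiples of $2^{-h}$, where $h=\lceil\log_2m\rceil$. This adds at most $\beta$ to the norm. For $j=h,\dots,1$, we pass from multiples of $2^{-j}$ to multiples of $2^{-(j-1)}$. Let $\Lambda_j$ be the norm before this step, and $\Lambda_0$ the final norm.

Within each group, pair the indices for which $2^jw_a$ is odd. If one is left over, decrease its weight by $2^{-j}$. The group sum was then an odd multiple of $2^{-j}$, so its integer part is unchanged.

For each pair $(a,b)$, stack $v_a$ and $v_b$ into a vector $y\in\mathbb R^{2m}$. Then $\|y\|^2\le2\beta$. All paired weights are at least $2^{-j}$, so $\|\sum yy^{\mathsf T}\|\le2^{j+1}\Lambda_j$. By (2.5) we can choose one sign $\xi$ per pair so that
$$\Big\|\sum\xi\, yy^{\mathsf T}\Big\|\le28\,(2^j\beta\Lambda_j)^{1/2}.$$
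The same bound holds for the two diagonal blocks $\sum\xi v_av_a^{\mathsf T}$ and $\sum\xi v_bv_b^{\mathsf T}$.

Add $\xi2^{-j}$ to $w_a$ and subtract it from $w_b$. This preserves the group sums and keeps the weights in $[0,1]$. It also gives
$$\Lambda_{j-1}\le\Lambda_j+56\,(2^{-j}\beta\Lambda_j)^{1/2}\le\big(\sqrt{\Lambda_j}+28\cdot2^{-j/2}\sqrt\beta\,\big)^2 .$$
Since $28\sum_{j\ge1}2^{-j/2}<68$, we may take for $R$ the indices of final weight $1$. ∎

*Proof of Theorem 3.6.* Let $\sigma$ be the largest $(k_i+1)$st singular value of any $i$th block row or block column, with missing singular values read as zero. Then $\sigma\le\mathrm{opt}_2$. Truncated SVDs of the block rows and columns, together with Lemma 3.1, show that $\mathrm{opt}_2^2\le c\sigma^2$. If $\sigma=0$, return $A$.

Otherwise run Lemma 3.7 for $\tau=\sigma^2,2\sigma^2,4\sigma^2,\dots$ until it succeeds. At that point $\tau\le2\,\mathrm{opt}_2^2$. Apply Lemma 3.8 with the clusters as groups, $X=A^{\mathsf T}FA$, $v_a=A^{\mathsf T}u_a$ and $\beta=2\tau$.

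The matrix $N=F+\sum_{a\in R}u_au_a^{\mathsf T}$ is a block diagonal projector with $\operatorname{rank}N_i\ge d_i$, and
$$\|NA\|\le\sqrt{6\tau}+68\sqrt{2\tau}\le(\sqrt{12}+136)\,\mathrm{opt}_2<139.5\,\mathrm{opt}_2 .$$
Choose $U_i$ with $k_i$ columns whose span contains the range of $I-N_i$. Obtain $V$ in the same way from $A^{\mathsf T}$. Finish with Lemma 3.1 and $\mu=1.001\,\nu$. ∎

**3.4 The Frobenius norm.** Here no iteration is needed. We sketch whole block rows, and then choose the right bases from the projected matrix.

---

**Algorithm 2** Two-pass clustered approximation.

**Input:** A partitioned matrix $A$, ranks $k_i$ and oversampling parameters $p_i\ge2$.

**Output:** Factors $U,S,V$, with at most $r_i$ columns in $U_i$ and $k_i$ columns in $V_i$.

1. Draw an $m\times r$ standard Gaussian matrix, and let $\Omega_i$ be its first $r_i$ columns.
2. Let $U_i$ be an orthonormal basis for the range of $A_i\Omega_i$.
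3. Let $V_j$ consist of $k_j$ leading right singular vectors of the $j$th block column of $U^{\mathsf T}A$.
4. Set $S=U^{\mathsf T}AV$.

---

THEOREM 3.9. (RELATIVE FROBENIUS ERROR BOUND) *Algorithm 2 takes $O(r\operatorname{nnz}(A)+m(\sum_ir_i)^2)$ operations and satisfies*
$$\mathbb E\|A-USV^{\mathsf T}\|_F^2\le\max_i\Big(1+\frac{k_i}{p_i-1}\Big)\mathrm{opt}_F^2 .$$
*If $U_i$ instead consists of $r_i$ leading left singular vectors of $A_i$, then for all $p_i\ge0$ the error bound holds deterministically with the factor $\max_i(1+k_i/r_i)$.*

*Proof.* The operation count follows directly from the four steps. Let $B\in\mathcal C$ attain $\mathrm{opt}_F$, and write $B=BQ^*$ for a block diagonal projector $Q^*$ with ranks $k_j$. Let $W_i$ be an orthonormal basis for the row space of $B_i$, of dimension $n_i\le k_i$. Put $E_i=A_i(I-W_iW_i^{\mathsf T})$, so that $\|E_i\|_F\le\|A_i-B_i\|_F$.

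Let $P=UU^{\mathsf T}$. Consider any matrix $B'$ whose block rows have the form $B_i'=U_iX_iW_i^{\mathsf T}$. It satisfies $B'=PB'Q^*$. Step 3 is optimal for the given $U$, so
$$\|A-USV^{\mathsf T}\|_F\le\|A-PAQ^*\|_F\le\|A-B'\|_F .$$

For the stochastic bound, take $B_i'=A_i\Omega_i(W_i^{\mathsf T}\Omega_i)^\dagger W_i^{\mathsf T}$. Almost surely,
$$A_i-B_i'=E_i-E_i\Omega_i(W_i^{\mathsf T}\Omega_i)^\dagger W_i^{\mathsf T},$$
and the two terms have orthogonal row spaces. The Gaussian matrices $E_i\Omega_i$ and $W_i^{\mathsf T}\Omega_i$ are independent. The mean of an inverse Wishart matrix, used as in [11, Sec. 10], gives
$$\mathbb E\|A_i-B_i'\|_F^2=\Big(1+\frac{n_i}{r_i-n_i-1}\Big)\|E_i\|_F^2\le\Big(1+\frac{k_i}{p_i-1}\Big)\|A_i-B_i\|_F^2 .$$

For the deterministic bound, take $B_i'=P_iA_iW_iW_i^{\mathsf T}$. Then $\|A_i-B_i'\|_F^2=\|E_i\|_F^2+\|(I-P_i)A_iW_i\|_F^2$, and the last term is at most
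$$\sum_{j=r_i+1}^{r_i+k_i}\sigma_j(A_i)^2\le\frac{k_i}{r_i}\sum_{j=k_i+1}^{k_i+r_i}\sigma_j(A_i)^2\le\frac{k_i}{r_i}\|A_i-B_i\|_F^2 .$$
In both cases, summing over $i$ completes the proof. ∎

**3.5 Comparisons and observations.** Let $A_{\rm off}$ be $A$ with its diagonal blocks set to zero. The truncated SVDs of the diagonal blocks form a member of $\mathcal C$, so
$$\mathrm{opt}_2\le\max_i\|\Sigma_2^{(i)}\|+\|A_{\rm off}\|,\qquad \mathrm{opt}_F^2\le\sum_i\|\Sigma_2^{(i)}\|_F^2+\|A_{\rm off}\|_F^2 .$$
Our theorems thus imply bounds in the quantities of [19], now for the full error. Compared with (2.2), the sum over clusters becomes a maximum, the sum over off-diagonal blocks becomes a single norm, and the Frobenius tails disappear. Our factors also multiply the off-diagonal term, so (2.2) and (2.3) can still be numerically smaller on particular inputs. Conversely, the optima can vanish while both older bounds are large (Section 4.1).

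The nearly linear time in Theorem 3.2 refers to the bases. The core has $(\sum_ir_i)^2$ entries, and (3.1) requires a positive definite linear system with $\sum_ir_i$ right-hand sides. That system has condition number $O(1/\varepsilon)$ when $\mu^2\ge(1+\varepsilon/10)\nu^2$. The polynomials in Theorems 3.2 and 3.6 have high degree, and we make no claim about practical speed for these two algorithms.

**3.6 Related work.** The journal paper of Savas and Dhillon [20] extends their framework to rectangular matrices and lets dense off-diagonal blocks contribute to the bases. Amsel et al. [2, Thm. 3.2 and App. C] prove relative Frobenius bounds for uniform block low rank matrices, in which selected blocks are also stored exactly. Their argument applies to $\mathcal C$ and gives the factor $2$, which is the value of the deterministic factor in Theorem 3.9 at $p_i=0$. We know of no earlier polynomial time relative bound for $\mathcal C$ in the spectral norm whose factor is independent of $c$.

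Relaxing a projector to a matrix between $0$ and $I$, and rounding by eigenvalues, is familiar from subspace approximation [8]. Our use of multiplicative steps, Schatten norms and the Lieb–Thirring inequality follows work on positive semidefinite programs [1, 12]; see also [5] for programs with Ky Fan constraints. What Algorithm 1 adds is the map $Z\mapsto H$ and its matching potential $f$. Together they enforce a separate trace budget in every cluster, with a number of steps that depends only logarithmically on $m$ and $1/\zeta$.

The cuts in Lemma 3.7 are a matrix analogue of the knapsack cover inequalities of Carr et al. [4]. Lemma 3.8 is a routine consequence of Theorem 2.2 and the method of [14]. Other algorithms for the signing problem appeared at the same time as [9], for instance [13], and any improvement of the constant in (2.5) improves the constant $140$.

The proof of Theorem 3.9 adapts the sketched regression argument used for tensors by Song, Woodruff and Zhong [21] and by Mahankali, Woodruff and Zhang [15].

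## 4 An example and a hardness result

**4.1 Choosing the bases cluster by cluster.** Let cluster $i$ have the vertices $(i,0),\dots,(i,n)$. Join $(1,0)$ to $(i,0)$ by an edge of weight $1$ for every $i\ge2$. On the other $n$ vertices of each cluster, place the matrix $2I_n$. For large $n$, almost all of $\|A\|_F^2$ lies in the diagonal blocks.

Take $k_i=1$. The adjacency matrix of the star belongs to $\mathcal C$, so $\mathrm{opt}_2\le2$. For $i\ge2$, the coordinate vector of $(i,0)$ is orthogonal to the range of $A_{ii}$. It is also orthogonal to the $n$ leading left singular vectors of $A_i$. Hence the algorithm of [19], and the block row SVD with any rank up to $n$, both produce zero rows at these $c-1$ vertices. Their spectral error is at least $\sqrt{c-1}$, whatever the core.

Now replace $2I_n$ by the all-ones matrix and take $k_i=2$. Then $\mathrm{opt}_2=\mathrm{opt}_F=0$, while the algorithm of [19] still has error at least $\sqrt{c-1}$ in both norms. Relative bounds therefore require a change of algorithm.

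**4.2 Hardness at the prescribed ranks.** The constant in Theorem 3.6 cannot be brought arbitrarily close to $1$ unless P = NP.

THEOREM 4.1. *It is NP-hard to distinguish $\mathrm{opt}_2^2\le2$ from $\mathrm{opt}_2^2\ge2+1/\sqrt6$, even for adjacency matrices of simple graphs with clusters of at most three vertices. Hence approximating $\mathrm{opt}_2$ within a factor $1.09$ is NP-hard.*

*Proof.* Satisfiability is NP-complete when each clause has two or three distinct variables and each literal occurs at most twice [22]. Given such a formula, create a cluster $\{f_x,f_{\bar x}\}$ for each variable $x$ and a cluster $\{(C,l):l\in C\}$ for each clause $C$. Call these vertices primary, and give these clusters the rank $m_i-1$.

For each occurrence of a literal $l$ in a clause $C$, add a vertex adjacent to $f_l$ and to $(C,l)$. Then add pendant vertices until every primary vertex has degree $2$. Each added vertex forms its own cluster, of rank $1$.

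A projector $P$ in (2.1) discards one unit vector $u_i$ in each primary cluster, and nothing else. Since $A$ is symmetric, Lemma 3.1 shows that $\mathrm{opt}_2^2$ is the minimum over these vectors of the largest eigenvalue of $\Gamma=[u_i^{\mathsf T}A^2u_j]$. On the primary vertices, $A^2$ has diagonal entries $2$, entries $1$ at the pairs $\{f_l,(C,l)\}$, and zeros elsewhere. In particular $\Gamma_{ii}=2$.

If the formula is satisfiable, discard $f_l$ for every false literal $l$, and discard $(C,l)$ for one true literal of every clause. Then $\Gamma=2I$.

Suppose that it is unsatisfiable, and take any vectors $u_i$. For each variable, choose a literal $l$ whose coordinate at $f_l$ has modulus at least $1/\sqrt2$, and declare it false. Some clause $C$ then has only false literals. One of its coordinates, say the one at $(C,l)$, has modulus at least $1/\sqrt3$. The entry of $\Gamma$ linking $C$ to the variable of $l$ is the product of the coordinates at $f_l$ and $(C,l)$. A principal $2\times2$ submatrix of $\Gamma$ therefore has an eigenvalue of at least $2+1/\sqrt6$. Finally, $(1+1/(2\sqrt6))^{1/2}>1.09$. ∎

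## 5 Summary and future work

We have bounded the error of clustered low rank approximation relative to the best approximation for the given partition. In both norms the factor tends to $1$ as the oversampling grows, and it does not depend on the number of clusters. In the spectral norm this holds up to an additive term, which is removable for integer matrices, and a constant factor is attainable with no oversampling.

Three questions remain open. The best polynomial time constant at the prescribed ranks lies between $1.09$ and $140$, assuming P ≠ NP. We do not know whether oversampling of order $k/\varepsilon$ is necessary for a factor $1+\varepsilon$. It would also be useful to find a version of Algorithm 1 with few enough steps to test on large graphs.
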